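\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Var}{\mathbb{V}{\rm ar}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eff}{{\rm eff}}
\newcommand{\dd}{{\rm d}}
\newcommand{\OP}{O_{\PP}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title[The weakest detectable link]{The weakest detectable link in an\\ infinite-server queueing network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The queue lengths in a network of infinite-server queues with unknown service-time distributions are observed at $m$ Poisson epochs. How weak can a link $i\to j$ be and still be detected? The answer depends on the length $D$ of the shortest other route from $i$ to $j$, with the outside world counted as a node. The threshold is $m^{-(D-1)/(D+1)}$ if $D\ge4$, $(m\log m)^{-1/2}$ if $D=3$, and $m^{-1/2}$ if $D=2$, with one exception. If the link would bypass a single station, the threshold is $m^{-s/(2s+1)}$, where $s$ is the smoothness of the service-time distributions at zero. Only then does it matter that these distributions are unknown. We also show that the minimax rate for estimating the routing matrix is $(m\log m)^{-s/(2s+2)}$. The estimators are explicit and allow service times of infinite variance. Each rate has a matching lower bound.
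\end{abstract}

\maketitle

\section{Introduction}

The parameters of a stochastic network usually have to be inferred from partial observations. The most basic of them is the topology: which stations send customers to which. Gupta, Mandjes, Ravner and Wang \cite{GMRW} study this inverse problem for a network of $n$ infinite-server queues whose population vector is seen at $m$ Poisson epochs. They prove that a moment estimator of the routing matrix is consistent when the service-time distributions are known, and they treat unknown distributions numerically. In their drawings of estimated networks, an arrow is dropped if its probability is below $0.01$. We ask where such a cutoff ought to lie: how weak can a link be, and still be distinguished from no link at all?

\medskip

Our main contribution is the order of this threshold, for every topology and every pair of stations. Regard the outside world as an extra node $0$, and call any route from $i$ to $j$ other than the direct link a \emph{detour}. Let the service-time distribution functions be unknown, with smoothness $s>1$ at the origin. Then the threshold for the link $i\to j$ is as follows.

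\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|c|}
\hline
type $d$ & shortest detour & threshold $\varepsilon_m(d)$\\ \hline
$\triangle$ & $i\to k\to j$ for some station $k$ & $m^{-s/(2s+1)}$\\
$2$ & $i\to0\to j$ only & $m^{-1/2}$\\
$3$ & three steps & $(m\log m)^{-1/2}$\\
$d\ge4$ & $d$ steps & $m^{-(d-1)/(d+1)}$\\ \hline
\end{tabular}
\end{center}

The last three rates cannot be improved even if the service times are known to be exponential, whereas the first then becomes $m^{-1/2}$. We also prove that the minimax rate for the routing matrix and the arrival rates is
\[r_m:=(m\log m)^{-s/(2s+2)},\]
which is slower than every rate in the table. Finally, a topology whose links have strength at least $\epsilon$ takes on the order of $\epsilon^{-2-1/s}$ observations to uncover, and $\epsilon^{-2}$ if it has no triangles.

Three mechanisms produce the table. First, Poisson sampling supplies short inter-observation times $t$, during which a direct link is used with probability of order $t$ and a detour of $d$ steps with probability of order $t^d$. Second, a very short service at $k$ looks like a bypass of $k$, which makes triangles hard. Third, the inverse of a lag-one cross-moment matrix involves the service times only on its diagonal. This identity gives the parametric rate for type $2$.

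\medskip

We next discuss related work, starting with single queues; a survey is \cite{ANT}. Bingham and Pitts \cite{BP} recover the service-time distribution of an M/G/$\infty$ queue from the covariance function of the queue length. Reading a flow off the slope of this function at zero is an idea that goes back to Lindley; see \cite{GJ}. Closest to our estimation result is Goldenshluger \cite{G}, who estimates the arrival rate at rate $T^{-s/(2s+2)}$ from observations on a regular grid in $[0,T]$ whose mesh tends to zero. His lower bound concerns a Gaussian model that approximates the queue. Here the sampling rate is fixed, and the lower bounds concern the queueing model itself.

For networks, Wichelhaus and Langrock \cite{WL} use the external arrival and departure processes, and Glynn and Mandjes \cite{GM} use end-to-end records of Jackson networks. Duffie and Glynn \cite{DG} treat parametric Markov models sampled at random times. We know of no earlier detection thresholds or minimax rates for routing based on population data.

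Several ideas come from other fields. That short-time asymptotics reveal the length of a shortest path is well known, for instance in chemical kinetics \cite{LK}. Removing a nuisance parameter that is known to within $m^{-1/4}$ is the principle of Neyman orthogonality \cite{DML}. The logarithm in $r_m$ is analogous to the one in the rate $(m\log m)^{-1/3}$ for interval-censored data \cite{Bi,GW}.

\medskip

Section \ref{sec:model} describes the model, and Section \ref{sec:inc} analyzes the increments of the population process. The estimators are constructed in Section \ref{sec:up}, and their optimality is proved in Section \ref{sec:low}. Section \ref{sec:top} treats the topology as a whole.

\section{Model and objectives}\label{sec:model}

We use the stationary network of \cite{GMRW}, in which the following ingredients are independent.
\begin{itemize}
\item[$\circ$] \emph{Arrivals.} Station $i\in\{1,\ldots,n\}$ has Poisson input of rate $\lambda_i\ge0$.
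\item[$\circ$] \emph{Services.} Each visit to $i$ lasts a time distributed as $G_i$, with tail $\bar G_i(t):=\PP(G_i>t)$ and Laplace--Stieltjes transform $\mathscr G_i$.
\item[$\circ$] \emph{Routing.} The customer then moves to $b\in\{0,\ldots,n\}$ with probability $q_{ib}$, where $0$ is the outside. We write $Q=(q_{ij})_{i,j=1}^n$ and take $q_{ii}=0$, as \cite{GMRW} does when service times are unknown.
\end{itemize}
The effective arrival rates are $\bs\lambda^\eff=(I-Q^\top)^{-1}\bs\lambda$, and the loads are $\varrho_i=\lambda_i^\eff\,\E[G_i]$. The letters $i,j,k$ denote stations, while $a,b$ may also be $0$. Define the \emph{flows} $f_{0j}:=\lambda_j$ and $f_{ib}:=\lambda_i^\eff q_{ib}$, and call $a\to b$ a \emph{link} if $f_{ab}>0$. The matrix
\[L:=\diag\{\bs\lambda^\eff\}(I-Q)\]
has entries $L_{ii}=\lambda_i^\eff$ and $L_{ij}=-f_{ij}$ for $i\neq j$. It determines $q_{ij}=-L_{ij}/L_{ii}$ and $\bs\lambda^\top=\bs1^\top L$.

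Let $\bs M(t)$ be the vector of queue lengths. Put $S_0=0$ and $S_l=\tau_1+\cdots+\tau_l$, where the \emph{gaps} $\tau_l$ are exponential with known rate $\beta$, independent of each other and of the network. The data are $(S_l,\bs M(S_l))$ for $l=0,\ldots,m$. Unlike the estimator of \cite{GMRW}, ours use the epochs $S_l$.

Fix $s>1$ and $A>1$, and let $\Theta$ be the set of networks that satisfy two assumptions.

\begin{assumption}\label{a1}
For each station $i$, $A^{-1}\le\lambda^\eff_i\le A$, $\E[G_i]\le A$, and $\sum_{r\ge0}(Q^r\bs1)_i\le A$.
\end{assumption}

\begin{assumption}\label{a2}
Each $G_i$ has a density $g_i\le A$. On $[0,1]$, $g_i(t)$ differs by at most $At^{s-1}$ from a polynomial of degree less than $s-1$ with coefficients in $[-A,A]$.
\end{assumption}

Assumption \ref{a1} is a uniform version of the conditions in \cite{GMRW}. It makes the graph of links on $\{0,\ldots,n\}$ strongly connected, and it makes $f_{ij}$ and $q_{ij}$ comparable. Assumption \ref{a2} asks for smoothness at the origin only. No second moment is required, so $\bs M(\cdot)$ may be long-range dependent.

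Fix stations $i\ne j$. A detour is a directed path of links from $i$ to $j$, possibly through $0$, that does not use $i\to j$. Let $D\ge2$ be the minimal length of a detour, with $D=\infty$ if there is none. Define the nested classes
\[\Theta_\triangle:=\Theta,\qquad \Theta_2:=\{\theta\in\Theta:(Q^2)_{ij}=0\},\qquad \Theta_d:=\{\theta\in\Theta: D\ge d\}\quad(d\ge3).\]
A network with $f_{ij}=0$ has \emph{type} $\triangle$ if $(Q^2)_{ij}>0$, and type $D$ otherwise. Our objective is to find the smallest $f_{ij}$ that can be distinguished from zero within each class.

Positive constants $c,C$ may change from line to line. In Sections \ref{sec:inc} and \ref{sec:up} they do not depend on the network, and the symbols $O$ and $\OP$ are uniform over the class considered.

\section{Increments of the network population}\label{sec:inc}

Let $\bs e_1,\ldots,\bs e_n$ be the unit vectors and $\bs e_0:=\bs0$. With $\bs\Delta(t):=\bs M(t)-\bs M(0)$, and $T_\beta$ an independent exponential time of rate $\beta$, this section studies
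\[\Psi_{ij}(t):=\PP(\bs\Delta(t)=\bs e_j-\bs e_i),\qquad U_k(t):=\tfrac12\,\E[\Delta_k(t)^2],\qquad B:=-\beta\,\E[\bs M(0)\bs\Delta(T_\beta)^\top].\]

\subsection{Auxiliary results}
Describe a customer by a path $x:\mathbb R\to\{0,\ldots,n\}$ that equals $0$ before arrival and after departure. The paths form a Poisson process, and $\bs M(t)=\sum_x\bs e_{x(t)}$. Under its intensity measure $\nu$, the arrival time has measure $\lambda_+\dd t$, with $\lambda_+:=\sum_i\lambda_i$, independently of the route and the service times. Let $N=N(x)$ be the number of jumps of $x$, arrival and departure included. By Assumption \ref{a1}, the number of jumps of a customer has a geometric tail, uniformly over $\Theta$ and over the starting station.

\begin{lemma}\label{l:jumps}
Let $I_1,\ldots,I_r$ be intervals, and let $\mathscr A$ be the set of paths that have jumps at some times $t_1<\cdots<t_r$ with $t_p\in I_p$. Then
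\[\int_{\mathscr A}N^2\,\dd\nu\le C_r\,|I_1|\cdots|I_r|.\]
If one of these $r$ jumps is required to be $i\to j$, the bound holds with an extra factor $f_{ij}$.
\end{lemma}

\begin{proof}
Fix the route and select $r$ of its jumps, which can be done in at most $N^r$ ways. The time of the first has measure $\lambda_+\dd t$. The successive differences are independent sums of service times, so each has density at most $A$. The integral is therefore at most $\lambda_+\E[N^{r+2}]A^{r-1}\prod_p|I_p|$.

For the second claim, $N^{r+2}$ can be replaced by $N^{r+1}N_{ij}$, where $N_{ij}$ counts the jumps $i\to j$. Summing over the position of such a jump in the route gives
\[\lambda_+\E[N^{r+1}N_{ij}]\le C_r\sum_{p\ge0}(\bs\lambda^\top Q^p)_i\,q_{ij}\,(p+1)^{r+1}\le C_rf_{ij}.\qedhere\]
\end{proof}

Let $J(t)$ be the total number of jumps in $(0,t]$. If $J(t)\ge r$, there are distinct customers with at least $r_1,r_2,\ldots$ jumps in $(0,t]$, where $r_1+r_2+\cdots=r$. The mean number of such tuples of customers is a product of $\nu$-measures. Hence, for $t\le1$,
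\begin{equation}\label{eq:J}
\PP(J(t)\ge r)\le C_rt^r,\qquad \PP(J(t)\ge r,\text{ some jump in $(0,t]$ is }i\to j)\le C_rf_{ij}t^r.
\end{equation}

\begin{lemma}\label{l:flow}
If a collection of jumps along links changes the population by $\bs e_j-\bs e_i$, then it contains a jump $i\to j$ or has at least $D$ members.
\end{lemma}

\begin{proof}
In the multigraph of these jumps, out-degree minus in-degree is $1$ at $i$, $-1$ at $j$, and zero at the other stations. It is then also zero at node $0$. Such a multigraph contains a directed path from $i$ to $j$.
\end{proof}

The jumps may belong to different customers, which is why detours through $0$ count.

\subsection{Short inter-observation times}
Put $\kappa:=\min\{s-1,1\}$.

\begin{lemma}\label{l:exp}
For $t\le1$, and with bounded coefficients $\gamma_r,\gamma_r'$,
\begin{equation}\label{eq:e1}
\Psi_{ij}(t)=f_{ij}t+\sum_{2\le r<s+1}\gamma_rt^r+O(t^{s+1}),\qquad U_k(t)=\lambda_k^\eff t+\sum_{2\le r<s+1}\gamma'_rt^r+O(t^{s+1}).
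\end{equation}
If $D\ge d\ge2$, then also, with $\gamma$ bounded,
\begin{equation}\label{eq:e2}
\Psi_{ij}(t)=f_{ij}t+\gamma t^d+O(f_{ij}t^2+t^{d+\kappa}).
\end{equation}
\end{lemma}

\begin{proof}
Classify the customers who jump in $(0,t]$ by the sequence $\pi=(a_0,\ldots,a_r)$ of nodes they visit during $[0,t]$. The class sizes are independent Poisson variables with means
\begin{equation}\label{eq:route}
\nu_\pi(t)=f_{a_0a_1}q_{a_1a_2}\cdots q_{a_{r-1}a_r}\,(\bar G_{a_0}*g_{a_1}*\cdots*g_{a_{r-1}}*\bar G_{a_r})(t),\qquad \bar G_0:\equiv1.
\end{equation}
Each $g_a$ is a polynomial up to $O(t^{s-1})$, each $\bar G_a$ is a polynomial up to $O(t^s)$, and each convolution adds one to the order. So $\nu_\pi$ is a polynomial up to $O(t^{s+1})$, and $\nu_\pi(t)=\gamma_\pi t^r+O(t^{r+\kappa})$. Moreover, $\nu_{(a,b)}(t)=f_{ab}t(1+O(t))$. By Lemma \ref{l:jumps}, the sequences with $r\ge s+1$ have total mean $O(t^{s+1})$.

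Now $2U_k(t)=\Var\,\Delta_k(t)$ is the sum of $\nu_\pi(t)$ over all $\pi$ with exactly one endpoint equal to $k$. This gives the expansion of $U_k$. The class sizes take given values $z_\pi$ with probability
\[\exp\Big(-\sum_\pi\nu_\pi(t)\Big)\prod_\pi\frac{\nu_\pi(t)^{z_\pi}}{z_\pi!}.\]
By \eqref{eq:J}, $\Psi_{ij}(t)$ is a sum of boundedly many such terms, up to $O(t^{s+1})$. Only a lone jump $i\to j$ contributes to the linear term. This proves \eqref{eq:e1}.

For \eqref{eq:e2}, a lone jump $i\to j$ contributes $f_{ij}t(1+O(t))$, and a jump $i\to j$ accompanied by others contributes $O(f_{ij}t^2)$. By Lemma \ref{l:flow}, every other contribution involves at least $d$ jumps. Those with exactly $d$ jumps add up to $\gamma t^d+O(t^{d+\kappa})$, and the rest to $O(t^{d+1})$.
\end{proof}

\subsection{Inversion of the cross-moments}
The next identity is a rearrangement of formulas in \cite{GMRW}, but does not appear there.

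\begin{proposition}\label{p:sep}
The matrix $B$ is invertible, and
\[B^{-1}=L^{-1}+\diag\left\{\frac{\mathscr G_k(\beta)}{\lambda_k^\eff(1-\mathscr G_k(\beta))}\right\}.\]
The matrices $B,B^{-1},L,L^{-1}$ are bounded on $\Theta$.
\end{proposition}

\begin{proof}
Write $\Gamma:=\diag\{\mathscr G_k(\beta)\}$ and $\Lambda:=\diag\{\bs\lambda^\eff\}$. The covariance of $M_i(0)$ and $M_j(t)$ is $\nu(x(0)=i,x(t)=j)$. Hence $B=\beta\,\diag\{\bs\varrho\}(I-\bs P^{\rm(res)})$, where $\bs P^{\rm(res)}$ is the transition matrix, over a time $T_\beta$, of a customer present in stationarity. By \cite[Lemmas 1 and 2]{GMRW},
\[I-\bs P^{\rm(res)}=\diag\Big\{\frac{1-\mathscr G_k(\beta)}{\beta\,\E[G_k]}\Big\}\big(I-Q(I-\Gamma Q)^{-1}(I-\Gamma)\big).\]
Since $Q(I-\Gamma Q)^{-1}=(I-Q\Gamma)^{-1}Q$, the last factor equals $(I-Q\Gamma)^{-1}(I-Q)$. Therefore
\[B^{-1}=(I-Q)^{-1}(I-Q\Gamma)(I-\Gamma)^{-1}\Lambda^{-1}.\]
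Substituting $I-Q\Gamma=(I-\Gamma)+(I-Q)\Gamma$ gives the identity. Boundedness follows from Assumption \ref{a1} and from $1-\mathscr G_k(\beta)\ge c$, which holds because $g_k\le A$.
\end{proof}

\begin{remark}
The model-free approach of \cite[\S5.2]{GMRW} fits $n^2+3n$ unknowns to the means and the cross-moments at lags one and two. These moments are functions of $\bs\varrho$, $B$ and $\dd B^{-1}/\dd\beta$, and the last matrix is diagonal by Proposition \ref{p:sep}. They thus depend on only $n^2+2n$ numbers and cannot determine all the unknowns. We obtain the missing information from the short gaps.\hfill$\Diamond$
\end{remark}

\section{Estimators and their accuracy}\label{sec:up}

\subsection{Building blocks}
Write $\bs M_l:=\bs M(S_l)$ and $\bs\Delta_l:=\bs M_l-\bs M_{l-1}$. For a bounded function $w$ supported in $[0,1]$, let $\tilde w(t):=w(t)e^{\beta t}/\beta$. For two such functions $v,w$, define
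\begin{align*}
X_{ij}[w]&:=\frac1m\sum_{l=1}^m\tilde w(\tau_l)\,1\{\bs\Delta_l=\bs e_j-\bs e_i\},&
Y_k[w]&:=\frac1{2m}\sum_{l=1}^m\tilde w(\tau_l)\,\Delta_{k,l}^2,\\
Z_k[v,w]&:=-\frac1{m-1}\sum_{l=1}^{m-1}\tilde v(\tau_l)\tilde w(\tau_{l+1})\,\Delta_{k,l}\Delta_{k,l+1},&
\hat B&:=-\frac\beta m\sum_{l=1}^m\bs M_{l-1}\bs\Delta_l^\top.
\end{align*}
Then $\E X_{ij}[w]=\int w\Psi_{ij}$, $\E Y_k[w]=\int wU_k$, $\E\hat B=B$, and
\begin{equation}\label{eq:EZ}
\E Z_k[v,w]=\iint v(u)w(t)\big(U_k(u)+U_k(t)-U_k(u+t)\big)\,\dd u\,\dd t.
\end{equation}
The following bounds are proved in Subsection \ref{ss:var}.

\begin{lemma}\label{l:var}
Let $D\ge d\ge2$. Each entry of $\hat B$ has variance at most $C/m$, and
\begin{gather*}
\Var\,X_{ij}[w]\le\frac Cm\int(f_{ij}t+t^d)\,w(t)^2\,\dd t,\qquad \Var\,Y_k[w]\le\frac Cm\int t\,w(t)^2\,\dd t,\\
\Var\,Z_k[v,w]\le\frac Cm\int u\,v(u)^2\,\dd u\int t\,w(t)^2\,\dd t.
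\end{gather*}
\end{lemma}

Fix a bounded function $K$, vanishing outside $(\frac12,1]$, with $\int t^rK(t)\,\dd t=1\{r=1\}$ for all integers $0\le r\le s+2$. The rescaled kernel $K_h(t):=h^{-2}K(t/h)$ satisfies the same moment conditions, and for each fixed $\alpha\ge0$,
\[\int t^\alpha|K_h(t)|\,\dd t\le Ch^{\alpha-1},\qquad\int t^\alpha K_h(t)^2\,\dd t\le Ch^{\alpha-3}.\]

\subsection{Upper bounds}

\begin{theorem}\label{t:up}
{\rm(a)} For each $d\in\{\triangle,2,3,\ldots\}$ there is an estimator $\hat f_{ij}$ with the following property. If $\omega_m\to\infty$, then
\[\PP\big(\hat f_{ij}>\tfrac12\,\omega_m\varepsilon_m(d)\big)\]
tends to $0$ uniformly over the networks in $\Theta_d$ with $f_{ij}=0$, and to $1$ uniformly over those with $f_{ij}\ge\omega_m\varepsilon_m(d)$.

{\rm(b)} There are estimators with $\|\hat Q-Q\|+\|\hat{\bs\lambda}-\bs\lambda\|=\OP(r_m)$, uniformly over $\Theta$.
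\end{theorem}

\begin{proof}
Abbreviate $\varepsilon=\varepsilon_m(d)$ and $f=f_{ij}$. For (a) it suffices to find $\hat f_{ij}$ and a sequence $\zeta_m\to0$ such that, on $\Theta_d$,
\begin{equation}\label{eq:goal}
\hat f_{ij}-f=\OP\big(\varepsilon+\sqrt{f\varepsilon}+\zeta_mf\big).
\end{equation}
Steps (i)--(iv) do this for the four rows of the table, and steps (v)--(vi) prove (b).

\smallskip
(i) \emph{Type $\triangle$.} Take $\hat f_{ij}=X_{ij}[K_h]$ with $h=m^{-1/(2s+1)}$, so that $\varepsilon=h^s$. By \eqref{eq:e1} the bias is $O(\varepsilon)$. By Lemma \ref{l:var} with $d=2$, the variance is at most
\[Cm^{-1}(fh^{-2}+h^{-1})=C(fh^{2s-1}+h^{2s})\le C(f\varepsilon+\varepsilon^2).\]

(ii) \emph{Types $d\ge4$.} Take $\hat f_{ij}=X_{ij}[K_h]$ with $h=m^{-1/(d+1)}$, so that $\varepsilon=h^{d-1}$. By \eqref{eq:e2} the bias is $O(fh+\varepsilon)$. The variance is at most $Cm^{-1}(fh^{-2}+h^{d-3})=C(f\varepsilon+\varepsilon^2)$.

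\smallskip
(iii) \emph{Type $3$.} Here we average over many scales. Let $\mathscr H$ be the set of powers of two in $[m^{-1/4},m^{-1/(4+\kappa)}]$, so that $|\mathscr H|\ge c\log m$ for large $m$. Take $\hat f_{ij}=X_{ij}[w]$ with $w=|\mathscr H|^{-1}\sum_{h\in\mathscr H}K_h$. Since $\int t^3w(t)\,\dd t=0$, \eqref{eq:e2} shows that the bias is
\[O\big(fm^{-1/(4+\kappa)}+m^{-(2+\kappa)/(4+\kappa)}\big),\]
in which the second term is $o(\varepsilon)$. The kernels live on disjoint intervals, so the variance is at most
\[\frac{C}{m|\mathscr H|^2}\sum_{h\in\mathscr H}(fh^{-2}+1)\le\frac{Cf}{\sqrt m\,\log^2m}+\frac C{m\log m}\le C(f\varepsilon+\varepsilon^2).\]

(iv) \emph{Type $2$.} The construction works on all of $\Theta$. With $h=m^{-1/4}$, let $\tilde L$ have diagonal entries $Y_k[K_h]$ and off-diagonal entries $-X_{kk'}[K_h]$. By \eqref{eq:e1} and Lemma \ref{l:var},
\[\tilde L=L+\OP(m^{-1/4}),\qquad\hat B=B+\OP(m^{-1/2}).\]
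Form the matrix that has the diagonal of $\tilde L^{-1}$ and the off-diagonal entries of $\hat B^{-1}$, and let $\check L$ be its inverse. (Here and below the inverses exist with probability tending to one; otherwise define the estimators arbitrarily.) By Proposition \ref{p:sep},
\[\check L^{-1}=L^{-1}+\diag\{\bs z\}+\OP(m^{-1/2}),\qquad\text{where }\bs z=\OP(m^{-1/4}).\]
The terms of second order in $\bs z$ are $\OP(m^{-1/2})$, so inversion yields
\begin{equation}\label{eq:Lcheck}
\check L=L-L\,\diag\{\bs z\}L+\OP(m^{-1/2}).
\end{equation}
In particular, $\check f_{ij}:=-\check L_{ij}$ satisfies
\begin{equation}\label{eq:orth}
\check f_{ij}-f_{ij}=\OP(m^{-1/2})+\OP(m^{-1/4})\Big(f_{ij}+\sum_{k\ne i,j}f_{ik}f_{kj}\Big).
\end{equation}
On $\Theta_2$ the sum vanishes, so $\hat f_{ij}=\check f_{ij}$ satisfies \eqref{eq:goal}.

\smallskip
(v) \emph{The effective arrival rates.} Let $h=(m\log m)^{-1/(2s+2)}$, so that $r_m=h^s$. Put $\ell:=\log(1/(2h))$, and let $v(u):=1/(u\ell)$ on $[h,\frac12]$ and $v:=0$ elsewhere. Then $\int v=1$ and $\int u\,v(u)^2\,\dd u=1/\ell$. Define
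\[\hat\lambda_k^\eff:=Z_k[v,K_h]+Y_k[v*K_h].\]
In \eqref{eq:EZ}, the term $U_k(u)$ drops out because $\int K_h=0$, and the term $U_k(u+t)$ cancels the mean of $Y_k[v*K_h]$. Thus $\E\hat\lambda^\eff_k=\int K_hU_k=\lambda_k^\eff+O(h^s)$. Since $t\le h\le u$ on the supports, the Cauchy--Schwarz inequality gives
\[\int t\,(v*K_h)(t)^2\,\dd t\le\|K_h\|_1\iint(u+t)\,v(u)^2|K_h(t)|\,\dd u\,\dd t\le\frac{2\|K_h\|_1^2}\ell\le\frac C{h^2\ell}.\]
By Lemma \ref{l:var}, both summands of $\hat\lambda_k^\eff$ have variance at most $C/(mh^2\ell)\le Cr_m^2$. Hence $\hat\lambda_k^\eff=L_{kk}+\OP(r_m)$.

\smallskip
(vi) \emph{The routing matrix.} Let $\bs y$ have entries $\hat\lambda_k^\eff-\check L_{kk}$, and let $\circ$ denote the entrywise product. The diagonal of \eqref{eq:Lcheck} gives
\[\bs y=(L\circ L^\top)\bs z+\OP(r_m).\]
The matrix $L\circ L^\top=\Lambda(I+Q\circ Q^\top)\Lambda$ has a bounded inverse, because $0\le Q\circ Q^\top\le Q$ entrywise. Both $\check L-L$ and $\bs z$ are $\OP(m^{-1/4})$, and $m^{-1/2}=o(r_m)$. Consequently $\hat{\bs z}:=(\check L\circ\check L^\top)^{-1}\bs y=\bs z+\OP(r_m)$, and
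\[\hat L:=\check L+\check L\,\diag\{\hat{\bs z}\}\check L=L+\OP(r_m).\]
Now take $\hat q_{ij}=-\hat L_{ij}/\hat L_{ii}$ for $i\ne j$, and $\hat{\bs\lambda}^\top=\bs1^\top\hat L$.
\end{proof}

\begin{remark}
The type need not be known in advance if every link other than $i\to j$ has flow at least $m^{-1/4}$. All flows are linear functions of $L$ and $r_m=o(m^{-1/4})$, so $\hat L$ identifies these links with probability tending to one.\hfill$\Diamond$
\end{remark}

\subsection{Variance bounds}\label{ss:var}
We now prove Lemma \ref{l:var}, by conditioning on the gaps.

The conditional means are averages of identically distributed, one-dependent terms. Their variances are therefore at most $C/m$ times the second moment of one term. This is within the stated bounds: the terms of $\hat B$ have bounded conditional means, and for $u,t\le1$,
\[\Psi_{ij}(t)\le C(f_{ij}t+t^d),\qquad U_k(t)\le Ct,\qquad|U_k(u)+U_k(t)-U_k(u+t)|\le Cut.\]
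The last expression is the absolute covariance of two adjacent increments. Only paths that jump in both intervals contribute to it, so Lemma \ref{l:jumps} applies.

For the conditional variances we use the Poincar\'e inequality \cite[Thm.~18.7]{LP}. It states that a square-integrable function $F$ of a Poisson process with intensity $\nu$ satisfies
\[\Var\,F\le\int\E[(\nabla_xF)^2]\,\nu(\dd x),\]
where $\nabla_xF$ is the change in $F$ caused by adding the point $x$. Adding a path $x$ changes $\bs\Delta_l$ by $\bs\xi_l:=\bs e_{x(S_l)}-\bs e_{x(S_{l-1})}$, which is nonzero for at most $N$ values of $l$. So at most $2N$ terms of $X_{ij}$, $Y_k$ or $Z_k$ change. By Cauchy--Schwarz it suffices to bound $\int N\,\E[(\nabla_xF_l)^2]\,\dd\nu$ for a single unweighted term $F_l$, with gaps at most $1$.

\begin{itemize}
\item[$\circ$] Let $F_l=1\{\bs\Delta_l=\bs e_j-\bs e_i\}$. A change requires that $x$ jumps in the $l$-th gap. By Lemma \ref{l:flow}, it also requires that the jumps of $x$ and of the other customers in that gap include $i\to j$ or number at least $d$. Lemma \ref{l:jumps} and \eqref{eq:J} give the bound
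\[Cf_{ij}\tau_l+C\sum_{r=1}^d\tau_l^r\,\tau_l^{d-r}\le C(f_{ij}\tau_l+\tau_l^d).\]
\item[$\circ$] For $F_l=\Delta_{k,l}^2$ we have $\E[(\nabla_xF_l)^2]\le C\xi_{k,l}^2$, and Lemma \ref{l:jumps} gives $C\tau_l$.
\item[$\circ$] For $F_l=\Delta_{k,l}\Delta_{k,l+1}$ we have
\[\E[(\nabla_xF_l)^2]\le C\big(\xi_{k,l}^2\tau_{l+1}+\tau_l\,\xi_{k,l+1}^2+\xi_{k,l}^2\xi_{k,l+1}^2\big),\]
and Lemma \ref{l:jumps} gives $C\tau_l\tau_{l+1}$.
\end{itemize}
Multiplying by the squared weights, summing over $l$ and averaging over the gaps proves the three displayed bounds of the lemma.

Finally, for $F=\sum_l\bs M_{l-1}\bs\Delta_l^\top$, summation by parts gives
\[\nabla_xF=\bs e_{x(S_m)}\bs M_m^\top-\bs e_{x(0)}\bs M_0^\top+\sum_{l=1}^m\Big((\bs M_{l-1}+\bs e_{x(S_{l-1})})\bs\xi_l^\top-\bs\xi_l\bs M_l^\top\Big).\]
If $x$ jumps in $(0,S_m]$, this has second moment at most $CN^2$. Otherwise its second moment is at most $C\,1\{x(0)\ne0\}$, and $\nu(x(0)\ne0)=\sum_k\varrho_k\le C$. By Lemma \ref{l:jumps}, each entry of $F$ has conditional variance at most $C(1+S_m)$, whose mean is $O(m)$.\qed

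\section{Lower bounds}\label{sec:low}

Call a network \emph{exponential} if its service times are exponential, with rates $\mu_k$. We show that the rates of Theorem \ref{t:up} cannot be improved, even near a given exponential network $\theta^\circ$. We take $A$ large enough in terms of $\theta^\circ$ and $s$, and constants may now depend on $\theta^\circ$. Two sequences of networks are \emph{indistinguishable at $\theta^\circ$} if both converge to $\theta^\circ$ (in $Q$, in $\bs\lambda$, and uniformly in the densities) and the total variation distance between the two laws of the data tends to $0$. The two error probabilities of any test then add up to at least $1-o(1)$.

\begin{theorem}\label{t:low}
Let $\theta^\circ$ be exponential, and let $\omega_m\to0$ be positive.

{\rm(a)} Suppose that $\theta^\circ$ has $f_{ij}=0$ and type $d\in\{\triangle,2,3,\ldots\}$. Then there are two sequences in $\Theta_d$, indistinguishable at $\theta^\circ$, such that for large $m$ the first has $f_{ij}=0$ and the second has $f_{ij}\ge\omega_m\varepsilon_m(d)$. If $d\ne\triangle$, both consist of exponential networks.

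{\rm(b)} Suppose that $\theta^\circ$ has all links $a\to b$, $a\neq b$, and fix a station $j$. Then there are two sequences in $\Theta$, indistinguishable at $\theta^\circ$, whose values of $\lambda_j$, and of $q_{ij}$ for each $i\ne j$, differ by at least $\omega_mr_m$ for large $m$.
\end{theorem}

We prove (a) for $d\ne\triangle$ in Subsection \ref{ss:add}, and the remaining claims in Subsection \ref{ss:fast}.

First we remove the long gaps. Insert an extra observation whenever one time unit has passed since the previous one. The gaps become independent copies of $\tau:=\min\{T_\beta,1\}$, and the original observations are those that end a gap shorter than $1$. With probability tending to one, the first $Cm$ new observations contain the $m$ original ones. As constant factors in $m$ are immaterial, we may assume that all gaps are distributed as $\tau$. This variable has density at most $\beta$ on $(0,1)$ and an atom at $1$.

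For $(a,b)\ne(0,0)$, let $\dist(a,b)$ be the length of the shortest path from $a$ to $b$ in $\theta^\circ$ whose interior nodes are all stations. We use the conventions $\dist(k,k)=0$ and $t^\infty=0$.

\subsection{Exponential service times}\label{ss:add}
Let $H^2(P,P'):=1-\sum\sqrt{PP'}$ be the squared Hellinger distance. Total variation lies between $H^2$ and $\sqrt2H$. The first lemma bounds the cost of disguising a transfer as a departure and an unrelated arrival.

\begin{lemma}\label{l:pair}
Let $V_1,V_2,V_3$ be independent Poisson variables with positive means $v_1,v_2,\eta$. The Hellinger distance between the laws of $(V_1+V_3,V_2+V_3)$ and $(V_1,V_2)$ is at most $3\vartheta$, where $\vartheta:=\eta\sqrt{(1+1/v_1)(1+1/v_2)}$.
\end{lemma}

\begin{proof}
We may assume $\vartheta\le\frac12$. With $(V)_r$ the falling factorial, the likelihood ratio is
\[e^{-\eta}\sum_{r\ge0}\frac{\eta^r}{r!}\,\frac{(V_1)_r}{v_1^r}\,\frac{(V_2)_r}{v_2^r}.\]
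We have $\E[(V_1)_r^2]/v_1^{2r}=\sum_p\binom rp^2p!\,v_1^{-p}\le r!\,(1+1/v_1)^r$, so the $r$-th term has $L^2$-norm at most $\vartheta^r$. The ratio is thus within $\eta+\vartheta/(1-\vartheta)\le3\vartheta$ of $1$ in $L^2$, and this distance dominates $H$.
\end{proof}

Let $\theta^\circ$ have $f_{ij}=0$. Obtain $\theta^\epsilon$ from it by giving each customer at $i$ an additional exponential clock, of small rate $\epsilon$, that sends the customer to $j$. This network is exponential and has the same detours. Its loads are $(1+O(\epsilon))\varrho_k$, so its flow from $i$ to $j$ lies between $c\epsilon$ and $C\epsilon$.

\begin{proposition}\label{p:add}
For $t\le1$, the laws of $(\bs M(0),\bs M(t))$ under $\theta^\circ$ and $\theta^\epsilon$ satisfy
\[H^2\le C\big(\epsilon^2+\min\{\epsilon t,\ \epsilon^2t^{2-D}\}\big).\]
\end{proposition}

\begin{proof}
For $(a,b)\ne(0,0)$, count the customers with $x(0)=a$ and $x(t)=b$. These counts form a table of independent Poisson variables, whose row and column sums give $\bs M(0)$ and $\bs M(t)$. Under $\theta^\circ$ the means satisfy $c\,t^{\dist(a,b)}\le\nu_{ab}\le C$, by \eqref{eq:route}. Under $\theta^\epsilon$ they equal $(1+O(\epsilon))\nu_{ab}+\eta_{ab}$, where $\eta_{ab}$ accounts for the customers who use the new link in $(0,t]$. By Lemma \ref{l:jumps},
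\[\eta_{ab}\le C\epsilon\,t^{R+1},\qquad R:=\dist(a,i)+\dist(j,b).\]
The factors $1+O(\epsilon)$ cost $O(\epsilon)$ in $H$. Adding the same independent noise to two variables does not increase $H$. By the triangle inequality, it remains to bound the effect on the margins of adding a single $\eta_{ab}$, with $R<\infty$, to the table of $\theta^\circ$. One bound is $H^2\le\eta_{ab}\le C\epsilon t$. For the other we distinguish two cases.

Suppose that $\dist(a,b)\le R+D$. Comparing the two Poisson laws in cell $(a,b)$ gives $H^2\le\eta_{ab}^2/\nu_{ab}\le C\epsilon^2t^{2-D}$.

Suppose that $\dist(a,b)>R+D$. Then a shortest detour must pass through $0$, so $D=\dist(i,0)+\dist(0,j)$. Also $a\ne0$, since $\dist(0,b)\le\dist(0,j)+\dist(j,b)\le R+D$, and likewise $b\ne0$. It follows that $\dist(a,0)+\dist(0,b)\le R+D$, whence $\nu_{a0}\nu_{0b}\ge c\,t^{R+D}$. A customer in cell $(a,b)$ affects the margins exactly as one in cell $(a,0)$ together with one in cell $(0,b)$. Lemma \ref{l:pair} therefore gives $H^2\le C\eta_{ab}^2/(\nu_{a0}\nu_{0b})\le C\epsilon^2t^{2-D}$.
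\end{proof}

Given the gaps, $(\bs M_l)$ is a Markov chain under both networks. For two Markov chains, $H^2$ is at most the $H^2$ of the initial laws plus the sum of the $H^2$ of the laws of consecutive pairs \cite[Thm.~2.1]{DP}; the proof there applies unchanged to countable state spaces. Hence the laws of the data satisfy
\[H^2\le Cm\big(\epsilon^2+\E\min\{\epsilon\tau,\epsilon^2\tau^{2-D}\}\big)\le Cm\times
\begin{cases}\epsilon^2,&D=2,\\ \epsilon^2\log(1/\epsilon),&D=3,\\ \epsilon^{(D+1)/(D-1)},&D\ge4,\end{cases}\]
where we split the expectation at $\tau=\epsilon^{1/(D-1)}$. For $\epsilon=C\omega_m\varepsilon_m(D)$ the bound tends to $0$. This proves Theorem \ref{t:low}(a) for $d\ne\triangle$.

\begin{remark}\label{r:exp}
The argument also applies to type $\triangle$, where $D=2$, and gives the lower bound $m^{-1/2}$. This is sharp if the service times are known to be exponential. Proposition \ref{p:sep} then reads $L=(B^{-1}-\diag\{\beta\bs\varrho\}^{-1})^{-1}$, and sample averages estimate $B$ and $\bs\varrho$ at rate $m^{-1/2}$.\hfill$\Diamond$
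\end{remark}

\subsection{Unknown service-time distribution}\label{ss:fast}
Let $\theta^\circ$ be any exponential network, and fix a station $k$. Choose a smooth signed function $\phi$, supported in $[\frac12,1]$, with $\int\phi=1$ and $\int t\phi(t)\,\dd t=0$. Put $\phi_h(t):=\phi(t/h)/h$ and $\Phi_h(t):=\int_t^\infty\phi_h$. Then $\Phi_h$ is bounded, vanishes beyond $h$, and has integral zero over $[0,\infty)$. For small $h$ and $0<\epsilon\le h^s$, we modify station $k$ in two ways.

\begin{itemize}
\item[$\circ$] In the \emph{fast} network, $g_k(t)=(1-\epsilon)\mu_ke^{-\mu_kt}+\epsilon\phi_h(t)$. Since $|\epsilon\phi_h|\le Ch^{s-1}$, this is a probability density with bounded hazard rate, and it satisfies Assumption \ref{a2}. The parameters $Q$ and $\bs\lambda$ are those of $\theta^\circ$.
\item[$\circ$] In the \emph{bypass} network, a service at $k$ takes time zero with probability $\epsilon$, and is exponential with rate $\mu_k$ otherwise. After erasing the visits of length zero and merging consecutive visits to the same station, this is an exponential network in $\Theta$. Its flows, for distinct $a,b\ne k$, are
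\begin{equation}\label{eq:bypass}
f'_{ab}=f_{ab}+\epsilon f_{ak}q_{kb},\qquad f'_{ak}=(1-\epsilon)f_{ak},\qquad f'_{kb}=(1-\epsilon)f_{kb}.
\end{equation}
\end{itemize}
The two networks have the same loads.

\begin{proposition}\label{p:fast}
The Kullback--Leibler divergence of the data in the fast network from the data in the bypass network is at most $Cm\epsilon^2h$. If $\theta^\circ$ has all links, it is at most $Cm\epsilon^2h^2\log(1/h)$.
\end{proposition}

\begin{proof}
In the fast network, let $p_t(a,b)$ be the probability that a customer at station $a$, whose remaining service time is exponential with rate $\mu_a$, is at $b$ after time $t$. For $b\neq0$, let $p_t(0,b)$ be the mean number of customers who arrive in $(0,t]$ and are at $b$ at time $t$. Define $p'_t$ likewise in the bypass network. Throughout, $t\le1$, and pairs with $\dist(a,b)=\infty$ are omitted, as both quantities then vanish. There are three steps.

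\smallskip
(i) \emph{Transition probabilities.} Hazard rates are bounded, and the bypass network contains the links of $\theta^\circ$. Hence
\begin{equation}\label{eq:comp}
p_t(a,b)\le Ct^{\dist(a,b)}\le Cp'_t(a,b).
\end{equation}
We claim that
\begin{equation}\label{eq:diff}
|p_t(a,b)-p'_t(a,b)|\le C\epsilon\,(t\wedge h)\,t^{(\dist(a,b)-2)_+}.
\end{equation}
Let $\sigma_a(t):=\mu_ae^{-\mu_at}$ for a station $a$, and put $\sigma_0:\equiv1$ and $q_{0j}:=\lambda_j$. Apart from a common term for customers who do not move, $p_t(a,b)$ and $p_t'(a,b)$ are both sums, over the routes $a=a_0,\ldots,a_r=b$ of $\theta^\circ$, of
\[q_{a_0a_1}\cdots q_{a_{r-1}a_r}\,(\sigma_a*G_{a_1}*\cdots*G_{a_{r-1}}*\bar G_b)(t).\]
Here $G_{a_p}$ stands for the service-time law, and visits of length zero are retained. Exchange the factors belonging to $k$ one at a time. Exchanging $\bar G_k$ produces the factor $\epsilon\Phi_h$, and $|\sigma_a*\Phi_h|\le C(t\wedge h)$ on $[0,t]$. Exchanging $G_k$ produces $\epsilon(\phi_h-\delta_0)$. Integration by parts gives
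\[\sigma_a*(\phi_h-\delta_0)=-\sigma_a(0)\Phi_h-\dot\sigma_a*\Phi_h,\]
so that $|\sigma_a*(\phi_h-\delta_0)*\bar G_b|\le C(t\wedge h)$ on $[0,t]$ too.

In both cases the remaining factors are probability measures. The route has at least $\dist(a,b)-2$ interior stations other than $k$, so the convolution of these measures gives mass at most $Ct^{(\dist(a,b)-2)_+}$ to $[0,t]$. The sum of $r\,q_{a_0a_1}\cdots q_{a_{r-1}a_r}$ over all routes is finite, and \eqref{eq:diff} follows.

Define $\chi(t):=\sum_{a,b}(p_t(a,b)-p'_t(a,b))^2/p'_t(a,b)$. By \eqref{eq:comp} and \eqref{eq:diff}, $\chi(t)\le C\epsilon^2(t\wedge h)^2/t^2$, the worst case being $\dist(a,b)=2$. If all links are present, then $\chi(t)\le C\epsilon^2(t\wedge h)^2/t$. Since
\begin{equation}\label{eq:int}
\E[(\tau\wedge h)^2/\tau^2]\le Ch,\qquad\E[(\tau\wedge h)^2/\tau]\le Ch^2\log(1/h),
\end{equation}
$m\,\E\chi(\tau)$ obeys both bounds of the proposition.

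\smallskip
(ii) \emph{Chain rule.} Condition on the gaps, and reveal the record $(x(S_0),\ldots,x(S_m))$ of every customer who is ever seen. This can only increase the divergence. The numbers of customers with each record are independent Poisson variables, and two Poisson laws with means $y,y'$ have divergence $y\log(y/y')-y+y'\le(y-y')^2/y'$.

Factor the mean of each record into the mean for its first sighting and the subsequent conditional probabilities. In the bypass network the latter are given by $p'$. First sightings at $S_0$ contribute nothing, because the loads agree. The divergence is therefore at most
\begin{equation}\label{eq:chain}
\sum_{l=1}^m\Big(\chi(\tau_l)+\int_{x(S_{l-1})\ne0}{\rm KL}\big(\Pi_l\,\big\|\,p'_{\tau_l}(x(S_{l-1}),\cdot)\big)\,\nu(\dd x)\Big).
\end{equation}
Here $\nu$ belongs to the fast network, and $\Pi_l$ is the conditional law of $x(S_l)$ given the record up to $S_{l-1}$. By convexity, \eqref{eq:chain} remains an upper bound if we condition on more. We condition on the whole path up to $S_{l-2}$, on $x(S_{l-1})$, and on whether $x$ jumps in $(S_{l-2},S_{l-1}]$. For $l=1$ we set $S_{-1}:=-\tau_0$, with $\tau_0$ an additional independent gap.

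Write $u=\tau_{l-1}$ and $t=\tau_l$. If $x(S_{l-1})=a\ne k$, then $\Pi_l=p_t(a,\cdot)$. Bounding ${\rm KL}$ by the chi-square divergence and using \eqref{eq:comp}, we see that the $l$-th term of \eqref{eq:chain} is at most
\[C\chi(t)+C\sum_{b\ne k}\mathscr R_b(u,t),\qquad\mathscr R_b(u,t):=\int_{x(S_{l-1})=k}\frac{(\Pi_l(b)-p_t(k,b))^2}{p_t(k,b)}\,\nu(\dd x).\]
The term $b=k$ has been absorbed in the others, which is possible because the differences sum to zero and $p_t(k,k)\ge c$. It remains to prove that, for independent gaps $u,t$,
\begin{equation}\label{eq:R}
\E\,\mathscr R_b(u,t)\le C\epsilon^2h^2\log(1/h).
\end{equation}

(iii) \emph{The effect of the elapsed service time.} We use an elementary fact. If $\psi\ge0$ is bounded and Lipschitz on $[0,t]$, and $\psi_0:=\min\psi$, then
\begin{equation}\label{eq:lip}
\psi_0^2\le\frac Ct\int_0^t\psi,\qquad\max(\psi-\psi_0)^2\le C\int_0^t\psi.
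\end{equation}
The second bound holds because a nonnegative Lipschitz function with oscillation $y$ encloses an area of at least $cy^2$.

Let $\psi(y)$ be the probability that a customer who leaves $k$ at time $S_{l-1}+y$ is at $b$ at time $S_l$. It is Lipschitz, since hazard rates are bounded. The number
\[\bar p:=p_t(k,b)=\int_0^t\mu_ke^{-\mu_ky}\psi(y)\,\dd y\]
is at least $c\int_0^t\psi$. A customer at $k$ with elapsed service time $z$ at $S_{l-1}$ is at $b$ at time $S_l$ with probability
\[\int_0^t\frac{g_k(z+y)}{\bar G_k(z)}\psi(y)\,\dd y=\bar p+\frac{\epsilon R(z)}{\bar G_k(z)},\qquad R(z):=\int_0^t\phi_h(z+y)\psi(y)\,\dd y-\Phi_h(z)\,\bar p.\]
Note that $R(z)=0$ for $z\ge h$, and that $\bar G_k\ge c$ on $[0,1]$.

First consider the paths without a jump in $(S_{l-2},S_{l-1}]$. For these the conditioning determines $z$, and $z\ge u$. They contribute only if $u\le z<h$, and such paths have measure at most $Ch\,1\{u<h\}$. By \eqref{eq:lip}, $R(z)^2/\bar p\le C+C(t\wedge h)^2/(h^2t)$. Their contribution to $\mathscr R_b$ is thus at most
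\[C\epsilon^2h\,1\{u<h\}\Big(1+\frac{(t\wedge h)^2}{h^2t}\Big),\]
which satisfies \eqref{eq:R} by \eqref{eq:int}.

Next consider the paths with such a jump, and fix the history up to $S_{l-2}$. For $0\le z\le u$, let $\iota(z)$ be the conditional rate at which the customer enters $k$ at time $S_{l-1}-z$. The paths that have not arrived by $S_{l-2}$ share a single history; we give it weight one, and let $\iota$ be their total entry rate. The relevant histories then have total weight at most $1+\sum_a\varrho_a\le C$.

Customers enter $k$ from outside or from exponential stations. So $\iota$ is an affine function of occupation probabilities (or mean occupation numbers), and is therefore bounded and Lipschitz. Given the history, the event under consideration has weight
\[W:=\int_0^u\iota(z)\bar G_k(z)\,\dd z\ge c\int_0^u\iota.\]
On this event $z$ has density $\iota\bar G_k/W$, so the history contributes $\epsilon^2(\int_0^u\iota R)^2/(W\bar p)$. Now
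\[\int_0^u\!\!\int_0^t|\phi_h(z+y)|\,\dd y\,\dd z\le C(u\wedge t\wedge h),\qquad\int_0^u\!\!\int_0^t\phi_h(z+y)\,\dd y\,\dd z=0\quad\text{if }u,t\ge h,\]
the latter because $\Phi_h$ has integral zero. Split each of $\iota$ and $\psi$ into its minimum and a remainder. The product of the two minima drops out when $u,t\ge h$. Applying \eqref{eq:lip} to both functions, we get
\[\frac1{W\bar p}\Big(\int_0^u\!\!\int_0^t\iota(z)\phi_h(z+y)\psi(y)\,\dd y\,\dd z\Big)^2\le C(u\wedge t\wedge h)^2\Big(\frac{1\{u\wedge t<h\}}{ut}+\frac1u+\frac1t\Big).\]
Similarly, the second part of $R$ gives $\bar p\,(\int_0^u\iota\,\Phi_h)^2/W\le C(u\wedge h)^2/u$. The terms with $1/u$ and $1/t$ are covered by \eqref{eq:int}. The remaining term has mean at most
\[C\,\E\Big[\frac tu\,1\{t<h,\ t\le u\}\Big]\le C\int_0^ht\,(1+\log(1/t))\,\dd t\le Ch^2\log(1/h).\]
This proves \eqref{eq:R}.
\end{proof}

We can now finish the proof of Theorem \ref{t:low}. For type $\triangle$, choose $k$ with $i\to k\to j$, and let $h=m^{-1/(2s+1)}$ and $\epsilon=C\omega_mh^s$. The fast network has no link $i\to j$. By \eqref{eq:bypass}, the bypass network has $f'_{ij}=\epsilon f_{ik}q_{kj}\ge\omega_m\varepsilon_m(\triangle)$ if $C$ is large enough. By Proposition \ref{p:fast} the divergence is $O(\omega_m^2)$, so the total variation distance tends to zero by Pinsker's inequality.

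For part (b), let $k=j$, $h=(m\log m)^{-1/(2s+2)}$ and $\epsilon=C\omega_mh^s$. The divergence is again $O(\omega_m^2)$. By \eqref{eq:bypass}, the bypass network has
\[\lambda_j'=(1-\epsilon)\lambda_j,\qquad q'_{ij}=\frac{(1-\epsilon)\,q_{ij}}{1-\epsilon q_{ij}q_{ji}}.\]
As $q_{ij}q_{ji}<1$, these differ from $\lambda_j$ and $q_{ij}$ by at least $c\epsilon$.\qed

\section{Uncovering the full topology}\label{sec:top}

Call a network \emph{triangle-free} if there are no stations $i,k,j$ with links $i\to k$, $k\to j$ and $i\to j$. The procedures below use no knowledge of the individual types.

\begin{corollary}
Let $n\ge3$ and let $A$ be large enough. Consider the networks in $\Theta$ in which every link between stations has flow at least $\epsilon_m$. The set of these links can be recovered, with error probability tending to zero uniformly, if $\epsilon_m\,m^{s/(2s+1)}\to\infty$. It cannot if this product tends to $0$. For the triangle-free networks among them, the same holds with the product $\epsilon_m\sqrt m$.
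\end{corollary}

\begin{proof}
In the general case, apply Theorem \ref{t:up}(a) with $d=\triangle$ to each pair of stations. In the triangle-free case, put
\[\Sigma_{ij}:=\sum_{k\ne i,j}|\check f_{ik}\check f_{kj}|=\sum_{k\ne i,j}f_{ik}f_{kj}+\OP(m^{-1/4}),\]
and declare a link $i\to j$ when $\check f_{ij}>\frac12\epsilon_m+\sqrt{\epsilon_m}\,\Sigma_{ij}$. If the link exists, the last sum vanishes. Then $\sqrt{\epsilon_m}\,\Sigma_{ij}=o_{\PP}(\epsilon_m)$, while $\check f_{ij}=(1+o_{\PP}(1))f_{ij}$ by \eqref{eq:orth}. If the link does not exist, \eqref{eq:orth} gives $\check f_{ij}=o_{\PP}(\epsilon_m)+o_{\PP}(\sqrt{\epsilon_m})\,\Sigma_{ij}$. Either way the decision is correct with probability tending to one.

For the negative statements, let every station of $\theta^\circ$ have links from and to $0$. Let its only links between stations be $1\to2\to3$ in the general case, and let it have none in the triangle-free case. The two networks constructed for Theorem \ref{t:low}(a), with $(i,j)=(1,3)$, then lie in the class and have different sets of links.
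\end{proof}

The four topologies in Experiment 1 of \cite{GMRW} are triangle-free. They thus belong to a class that can be uncovered at the parametric rate without a parametric model for the service times.

A single network can exhibit all the regimes. Take five stations in tandem, with arrivals only at the first and departures only from the last. The thresholds for some of its absent links are as follows.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
link & $1\to3$ & $5\to1$ & $1\to4$ & $1\to5$ & $2\to1$\\ \hline
type & $\triangle$ & $2$ & $3$ & $4$ & $5$\\ \hline
threshold & $m^{-s/(2s+1)}$ & $m^{-1/2}$ & $(m\log m)^{-1/2}$ & $m^{-3/5}$ & $m^{-2/3}$\\ \hline
\end{tabular}
\end{center}

\section{Concluding remarks}

How well a link can be detected from population data depends on how easily the rest of the network can imitate it. Unknown service times raise the threshold only when the link would bypass a single station. Our results concern orders of magnitude for fixed $n$, with recorded observation times and all customers observed. We have not optimized constants or studied finite-sample performance.

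Two questions remain open.
\begin{itemize}
\item[$\circ$] \emph{Censored observations.} If each customer is seen with a probability below one, as in \cite[\S6]{GMRW}, increments over short gaps are no longer small. The thresholds in that model are not determined here.
\item[$\circ$] \emph{Unknown smoothness.} The estimators for types $\triangle$ and $3$, and the estimator of $Q$, are tuned to $s$. We do not know the cost of adapting to it.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{ANT} A. Asanjarani, Y. Nazarathy and P. Taylor. A survey of parameter and state estimation in queues. \emph{Queueing Systems} 97, 39--80, 2021.
\bibitem{BP} N. Bingham and S. Pitts. Non-parametric estimation for the M/G/$\infty$ queue. \emph{Annals of the Institute of Statistical Mathematics} 51, 71--97, 1999.
\bibitem{Bi} L. Birg\'e. Interval censoring: a nonasymptotic point of view. \emph{Mathematical Methods of Statistics} 8, 285--298, 1999.
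\bibitem{DML} V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68, 2018.
\bibitem{DP} C. Daskalakis and Q. Pan. Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. \emph{Conference on Learning Theory}, 2017. arXiv:1612.03164.
\bibitem{DG} D. Duffie and P. Glynn. Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72, 1773--1808, 2004.
\bibitem{GM} P. Glynn and M. Mandjes. Inference of Jackson networks from end-to-end data. arXiv:2612.50664.
\bibitem{G} A. Goldenshluger. Nonparametric estimation of service time distribution in the M/G/$\infty$ queue and related estimation problems. arXiv:1508.00076.
\bibitem{GJ} A. Goldenshluger and R. Jacobovic. Smoluchowski processes and nonparametric estimation of functionals of particle displacement distributions from count data. arXiv:2108.06954.
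\bibitem{GW} P. Groeneboom and J. Wellner. \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, 1992.
\bibitem{GMRW} H. Gupta, M. Mandjes, L. Ravner and J. Wang. Uncovering the topology of an infinite-server queueing network from population data. arXiv:2506.07057.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{LK} X. Li and A. Kolomeisky. Mechanisms and topology determination of complex chemical and biological network systems from first-passage theoretical approach. \emph{Journal of Chemical Physics} 139, 144106, 2013.
\bibitem{WL} C. Wichelhaus and R. Langrock. Nonparametric inference for stochastic feedforward networks based on cross-spectral analysis of point processes. \emph{Electronic Journal of Statistics} 6, 1670--1714, 2012.
\end{thebibliography}

\end{document}
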